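# Simulating Teams via Queries in a Language Interpretable in Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee showed that $k$ boolean queries in full arithmetic are as strong as a team of $2^k$ learners. He asked for a language that achieves this with questions that are really about the target function. We construct one from two computable unary functions. Its structure is interpretable in pure equality, so its sentences that mention neither the target nor numerals are decidable. In this language, $k$ numeral-free queries match a team of $2^k$ learners for both $EX$ and $BC$, and finitely many queries learn all computable functions.

With numerals the theory is undecidable. In a variant interpretable in $(\mathbb N,<)$, it can be made computable from any prescribed noncomputable c.e. set. In the other direction, any language in which a bounded number of queries simulates all teams of two $EX$ learners has an undecidable monadic second order theory.

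## 1 Introduction

An inference machine reads the initial segments $f[s]$ of a computable function $f$ and conjectures programs. It *$EX$-learns* $f$ if the conjectures converge to a program for $f$ [Gol67]. It *$BC$-learns* $f$ if almost all of them compute $f$ [CS83]. A class is in $[1,n]\mathcal I$ if there are $n$ machines such that each member of the class is $\mathcal I$-learned by at least one of them [Smi82].

Gasarch and Smith [GS92] let the learner ask questions about $f$ in a logical language $L$. Lee [Lee] made the data free and limited the number of questions to $k$, which gives the type $Q\mathcal I(L)\langle k\rangle$. Assigning one team member to each string of answers shows that

$$Q\mathcal I(L)\langle k\rangle\subseteq[1,2^k]\mathcal I. \tag{1}$$

Lee obtained equality for $EX$ and $L=[+,\times]$. He also showed that in languages reducible to $[Succ,<]^2$, such as $[+,<]$, no fixed number of queries simulates every team of two. His positive result relies on the ability of arithmetic to discuss computations unrelated to the target. His first open problem asks for a language that attains equality without this defect, and his second concerns non-boolean queries.

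We answer the following questions.

- *Does the language need to contain arithmetic?* No. For $EX$ and $BC$, equality holds in (1) for a language with computable symbols that is interpretable in pure equality (Theorem 3.1). The learner uses no numerals, and it could itself answer every numeral-free question that does not mention the target.
- *How much must questions with numerals reveal?* In a second family of languages, the target-free questions with numerals can be answered from any prescribed noncomputable c.e. set. For the structures we use, they cannot be made decidable (Corollary 4.5).
- *What can a non-boolean query do?* In all these languages, one request for a witness suffices to learn every computable function.
- *What does the language need?* To simulate teams of two $EX$ learners with a fixed number of queries, it must code all finite bipartite graphs with one set parameter (Theorem 4.2). This assumes nothing about computability or decidability of the language. It extends Lee's negative result to every decidable second order language and to many undecidable languages.

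Earlier negative results [GPS92, GH02, GL97] rest on decision procedures for the query language. Theorem 3.1 shows that decidability of the numeral-free theory cannot replace those procedures. Our negative result uses counting instead.

Several ingredients are borrowed. Representing a relation by missing witnesses is Marker's idea [Mar89], developed for computable structures in [GK04]. Khoussainov and Montalbán [KM10] built a computable $\aleph_0$-categorical structure whose theory computes true arithmetic. Our theory is decidable, and arithmetic appears only when the target is added. We also use the domination argument behind [Dek54], amalgamation of programs and counting of team members [CS83, PS88], and the diagonalizations of [BB75, Smi82]. The coding condition of Section 4 is a finite form of that of Baldwin and Shelah [BS85]; see also [BL21].

## 2 Notation and Basic Definitions

We fix an acceptable numbering $\varphi_0,\varphi_1,\dots$ and a computable pairing bijection $\langle\cdot,\cdot\rangle$. The halting set is $K$, and **COMP** is the class of total computable functions. Sets are identified with their characteristic functions.

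### 2.1 Query Languages and Their Theories

A query language $L$ has first order logic with equality, a numeral for each number, a symbol $\mathcal F$ for the target, and extra symbols with fixed meanings on $\mathbb N$. It is *reasonable* if the extra symbols are computable. It is *second order*, marked by a superscript 2, if it can also quantify over subsets of $\mathbb N$. The type $Q\mathcal I(L)\langle *\rangle$ allows a finite number of queries that may depend on the target.

**Definition 2.1** Let $\mathcal A_L$ be the structure on $\mathbb N$ given by the extra symbols of $L$.

- a) $\mathrm{Th}(L)$ is the set of true sentences of $L$ that contain neither $\mathcal F$ nor numerals.
- b) $\mathrm{Th}^+(L)$ is the set of true sentences of $L$ that do not contain $\mathcal F$.

**Definition 2.2** A *witness query* is a formula $\phi(x)$ of $L$. The teacher returns an arbitrary number satisfying it, or reports that there is none.

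## 3 Main Results

**Theorem 3.1** There is a reasonable first order language $L_=$, and for each noncomputable c.e. set $A$ a reasonable first order language $L_A$, with the following properties. Each has two unary functions as its only extra symbols.

- a) $\mathcal A_{L_=}$ is interpretable without parameters in $(\mathbb N,=)$. Hence $\mathrm{Th}(L_=)$ is decidable, stable and $\aleph_0$-categorical.
- b) $\mathcal A_{L_A}$ is interpretable without parameters in $(\mathbb N,<)$. Hence $\mathrm{Th}(L_A)$ is decidable. Moreover, $\mathrm{Th}^+(L_A)\le_T A$.
- c) If $L$ is any of these languages, $\mathcal I\in\{EX,BC\}$ and $k\in\mathbb N$, then
$$Q\mathcal I(L)\langle k\rangle=[1,2^k]\mathcal I.$$
The $k$ queries can be numeral-free and chosen before any data are read.
- d) For each of these languages, $\mathbf{COMP}\in QEX(L)\langle *\rangle$ with numeral-free queries. Also, **COMP** is $EX$-learnable with one numeral-free witness query.

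The proof fixes a simple structure and then chooses how its elements are numbered. The numbering will ensure that every computable function either belongs to an explicit list or defines arithmetic when added to the structure.

**Definition 3.2** Start with vertices $J=\{\underline 0,\underline 1,\dots\}$. For each $\bar\jmath\in\mathbb N^6$ add a *block* $B(\bar\jmath)$, which is a quadruple of new vertices. Declare the 10-tuples
$$(\underline{j_1},\dots,\underline{j_6},B(\bar\jmath))$$
to be *listed*. For each listed tuple $(v_1,\dots,v_n)$, add new *link vertices* $w_1,\dots,w_n$, with edges $w_i\to v_i$ for $i\le n$ and $w_{i+1}\to w_i$ for $i<n$. This gives a digraph $\Gamma_=$. The digraph $\Gamma_<$ is defined in the same way, with the pairs $(\underline i,\underline j)$ for $i<j$ also listed.

For either digraph $\Gamma$, let $\mathcal M(\Gamma)$ be the set of ordered pairs of vertices that are **not** edges, with the operations
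$$\mathsf l(u,v)=(u,u),\qquad \mathsf r(u,v)=(v,v).$$

The vertex set of $\Gamma_=$ is a finite disjoint union of powers of $\mathbb N$, and its edges are given by equalities between coordinates. The summands can be tagged by equality patterns on extra coordinates. So $\mathcal M(\Gamma_=)$ is interpretable without parameters in $(\mathbb N,=)$. Likewise $\mathcal M(\Gamma_<)$ is interpretable in $(\mathbb N,<)$.

Conversely, identify a vertex $u$ with $(u,u)$. Then $\Gamma$ is definable in $\mathcal M(\Gamma)$, since $u\to v$ holds exactly when no $x$ has $\mathsf l(x)=u$ and $\mathsf r(x)=v$. The set $J$ consists of the sinks of in-degree at least two. The link vertices form disjoint paths with ten or two vertices, so the listed tuples are definable. It follows that every vertex is the value of one of finitely many definable maps at a tuple from $J$.

Call the blocks, the members of $J$ and the link vertices *units*. Fix a computable list $u_0,u_1,\dots$ of the units in which every edge points from a later unit to an earlier one. A *quad* is a quadruple of distinct numbers.

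**Lemma 3.3** Suppose each block $B$ is given three sets of quads $W_B^1,W_B^2,W_B^3$, called its *wishes*, which are uniformly c.e. Then there is a bijection $h$ from the vertices of $\Gamma$ onto $\mathbb N$ with these properties.

- a) The set $U=\{(h(u),h(v)):(u,v)\text{ is not an edge}\}$ is c.e.
- b) Call a quad *free for $B$* if it contains no $h$-value of a vertex in a unit before $B$. If some wish of $B$ contains a free quad, then $h(B)$ belongs to the first such wish.
- c) $h\le_T K$. If the wishes are finite and their canonical indices can be computed from $A$, then $h\le_T A$.

**Proof:** We label vertices by numbers in stages. The *rank* of a quad for $B$ at stage $s$ is the least $i$ such that it has entered $W^i_B$ by then, or 4 if there is none. Stage $s$ begins with $u_0,\dots,u_{s-1}$ labelled.

**Stage $s$:**

1. Look for the first labelled block for which some quad avoids the current labels of earlier units and has smaller rank than the block's current label. If there is one, relabel it with such a quad and erase the labels of all later units.
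2. Label the unlabelled units up to $u_s$, in order. A member of $J$ receives the least number not on an earlier unit. Any other vertex receives a number larger than $s$ and than all labels used so far.
3. Enumerate into $U$ every pair $(a,b)$ with $a,b\le s$ that does not currently label an edge.

The labelling is always injective. Once the earlier units have settled and $u_n$ is labelled, its label changes at most three times. So the labels converge to an injection $h\le_T K$. The rule for $J$ makes $h$ onto. The quad $h(B)$ is itself free for $B$, and eventually step 1 finds no improvement for $B$. This proves b).

The pair of final labels of a non-edge is eventually enumerated in step 3. Now consider an edge $w\to v$. Then $w$ is a link vertex, so when it receives its final label, that label occurs in no enumerated pair. At that moment $v$ also has its final label, because a later change at $v$ would erase the label of $w$. Hence $(h(w),h(v))$ is never enumerated. This proves a).

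For the last claim in c), use $A$ to find a stage after $n$ by which all wishes of blocks among $u_0,\dots,u_n$ are fully enumerated. Continue until a stage at which none of these blocks is relabelled. The labels of $u_0,\dots,u_n$ are then final. ■

Given $h$, choose a computable bijection $\nu:\mathbb N\to U$, and transfer the operations $(a,b)\mapsto(a,a)$ and $(a,b)\mapsto(b,b)$ to $\mathbb N$ along $\nu$. This gives a reasonable language $L=[\mathsf l,\mathsf r]$. Its structure is isomorphic to $\mathcal M(\Gamma)$ by an $h$-computable isomorphism.

**Definition 3.4** A set of quads is *large* if it has infinitely many pairwise disjoint members. A *pattern* $\pi$ is a quadruple whose entries are numbers or variables among $z_1,\dots,z_4$. For a computable $f$, put
$$F^1=\{(\nu(x),\nu(y)):f(x)=y\},\qquad F^0=\{(\nu(x),\nu(y)):f(x)\ne y\}.$$
These are disjoint c.e. subsets of $\mathbb N^4$. Let $S^b_\pi$ be the set of quads $\bar z$ with $\pi(\bar z)\in F^b$. We call $f$ *wild* if $S^0_\pi$ and $S^1_\pi$ are both large for some $\pi$.

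If a set of quads is not large, then some finite set meets all its members: take the union of a maximal disjoint subfamily.

**Lemma 3.5** There is a uniformly decidable list $R_0,R_1,\dots$ of binary relations that includes the graph of every computable function that is not wild.

**Proof:** Suppose $f$ is not wild. For each $\pi$, choose a finite set $E_\pi$ that meets all members of $S^0_\pi$ or meets all members of $S^1_\pi$. Put $E_0=\emptyset$. Let $E_{i+1}$ be the union of $E_i$ with all $E_\pi$ such that the numbers in $\pi$ belong to $E_i$. Then $E=E_5$ is finite.

Suppose $\bar a\in F^0$ and $\bar a'\in F^1$ have the same equality type over $E$. One of the five sets $E_{i+1}-E_i$, for $0\le i\le4$, contains no entry of $\bar a$, and hence none of $\bar a'$. Replace the entries outside $E_i$ by variables, using equal variables exactly for equal entries. Both tuples give the same pattern $\pi$.

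After assigning new large values to any unused variables, we have $\bar a=\pi(\bar z)$ and $\bar a'=\pi(\bar z')$ for quads $\bar z,\bar z'$ avoiding $E_{i+1}$. Since $E_\pi\subseteq E_{i+1}$, this contradicts the choice of $E_\pi$.

So there is a set $\Theta$ of equality types over $E$ such that $f(x)=y$ exactly when the type of $(\nu(x),\nu(y))$ is in $\Theta$. List the relations obtained in this way from all pairs $(E,\Theta)$. ■

**Lemma 3.6** The wishes for $\Gamma_=$ can be chosen so that the following holds. There are a numeral-free query $\rho$ of $L$ and an effective translation $\phi\mapsto\phi^*$, from formulas of $[+,\times]$ to numeral-free formulas of $L$, such that for every computable target $f$:

- a) if $f$ is wild, then $\rho$ is true;
- b) if $\rho$ is true, then each $\phi$ is equivalent to $\phi^*$.

For every noncomputable c.e. set $A$, the same can be achieved for $\Gamma_<$ with finite wishes whose canonical indices are computable from $A$.

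**Proof:** Let $W_0,W_1,\dots$ enumerate all c.e. sets of quads. The wishes will refer only to this list, so they do not depend on $h$ or $\nu$. Write blocks as $B(c,t,\bar a)$, where $c=\langle c_0,c_1\rangle$ and $\bar a\in\mathbb N^4$. Let
$$G=\{(x,y,x+y,xy):x,y\in\mathbb N\}.$$

Say that $\pi$ *lights* $B$ if $h(B)\in S^1_\pi$. To express this in $L$, replace the numbers in $\pi$ by the vertices they label, and the variables by the vertices of $B$. If the result is $(u,v,u',v')$, the condition is
$$(\exists x)[\mathsf l(x)=u\wedge\mathsf r(x)=v\wedge\mathsf l(\mathcal F(x))=u'\wedge\mathsf r(\mathcal F(x))=v'].$$
A quantifier over patterns amounts to finitely many cases and at most four quantifiers over vertices. Quantifiers over $c,t,\bar a$ range over $J$. None of this needs numerals.

For each digraph we construct a numeral-free formula $\gamma(\bar a)$ on $J$ such that

$$\gamma\text{ defines a subset of }G\text{ for every computable }f,\text{ and all of }G\text{ if }f\text{ is wild.} \tag{2}$$

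*The digraph $\Gamma_=$.* Write $t=\langle d,n\rangle$ and $b=G(\bar a)\in\{0,1\}$. The wishes of $B(c,t,\bar a)$ are, in order,
$$W_{c_b}\cap W_d,\qquad W_{c_b},\qquad W_d.$$
Call $(\pi,c)$ *good* if two conditions hold:

- for each $\bar a$, whether $\pi$ lights $B(c,t,\bar a)$ is independent of $t$;
- the set $H$ of those $\bar a$ whose blocks are lit is the graph of a function $\mathbb N^2\to\mathbb N^2$.

Let $\gamma(\bar a)$ say that $\bar a\in H$ for some good pair.

Suppose $(\pi,c)$ is good, and choose $d$ with $W_d=S^1_\pi$. A large set contains a free quad for every block. Since $h$ is onto, a set that is not large contains a free quad for only finitely many blocks. Fix $\bar a$ and put $b=G(\bar a)$. For all sufficiently large $n$, Lemma 3.3 b) gives the following for the block $B(c,\langle d,n\rangle,\bar a)$.

1. If $W_{c_b}\cap W_d$ is large, the block is lit.
2. If $W_{c_b}$ is large and $W_{c_b}\cap W_d$ is not, its label lies in $W_{c_b}-W_d$, so it is not lit.
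3. If $W_{c_b}$ is not large, the block is lit exactly when $W_d$ is large.

Thus membership of $\bar a$ in $H$ depends only on $G(\bar a)$. So $H$ is one of $\emptyset$, $G$, $\mathbb N^4-G$ and $\mathbb N^4$. Only $G$ is the graph of a function $\mathbb N^2\to\mathbb N^2$, so $H=G$.

If $\pi$ witnesses that $f$ is wild, choose $c$ with $W_{c_0}=S^0_\pi$ and $W_{c_1}=S^1_\pi$. Every $B(c,t,\bar a)$ then has its label in $S_\pi^{G(\bar a)}$, so $(\pi,c)$ is good. This proves (2).

*The digraph $\Gamma_<$.* Let $\mu(t)$ be the first stage by which $A\cap[0,t]$ is fully enumerated. The function $\mu$ is computable from $A$ and computably approximable from below. It exceeds every computable function infinitely often, since otherwise $A$ would be computable. Put
$$G_t=\{(x,y,\min(x+y,t),\min(xy,t)):x,y\le t\}.$$
The first wish of $B(c,t,\bar a)$ is the part of $W_{c_b}$ enumerated in $\mu(t)$ steps, where $b=G_t(\bar a)$. The other two wishes are empty. These finite sets are uniformly c.e., and $A$ computes their canonical indices.

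Call $(\pi,c,t)$ *good* if the set of $\bar a\in[0,t]^4$ for which $\pi$ lights $B(c,t,\bar a)$ equals $G_t$. This is expressible using the order on $J$. Indeed, $G_t$ is the graph of the unique pair of operations $+_t,\times_t$ on $[0,t]$ such that $x+_t0=x$, $x\times_t0=0$ and, for $y<t$,
$$x+_t(y+1)=\min((x+_ty)+1,t),\qquad x\times_t(y+1)=(x\times_ty)+_tx.$$
Let $\gamma(\bar a)$ say that $\pi$ lights $B(c,t,\bar a)$ for some good triple with $t$ larger than all entries of $\bar a$. This implies $\bar a\in G$.

Suppose $f$ is wild, and choose $\pi$ and $c$ as before. Let $N(t)$ be the number of vertices in the units up to and including the last block $B(c,t,\bar a)$ with $\bar a\in[0,t]^4$. Let $p(t)$ be the first stage at which each of $W_{c_0}$ and $W_{c_1}$ contains $N(t)$ pairwise disjoint quads. Then $p$ is total and computable.

Whenever $\mu(t)>p(t)$, each of these blocks has a free quad in its first wish, so $(\pi,c,t)$ is good. This happens for arbitrarily large $t$, which proves (2).

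*The translation.* In both cases let $\rho$ be
$$(\forall x,y\in J)(\exists u,v\in J)\,\gamma(x,y,u,v).$$
Then a) follows from (2). If $\rho$ holds, then $\gamma$ defines addition and multiplication on $J$, and so every arithmetical relation on $J$ is definable.

An element $n$ of $\mathcal A_L$ is determined by the vertices $\mathsf l(n)$ and $\mathsf r(n)$. Each of them is the value of one of finitely many definable maps at a tuple from $J$. The maps and tuples can be computed from $n$ using $h\le_TK$, so they depend arithmetically on $n$. Therefore one fixed formula defines the bijection $\underline n\mapsto n$ from $J$ onto the universe whenever $\rho$ holds.

This bijection carries the operations on $J$ to the usual $+$ and $\times$. Obtain $\phi^*$ by substituting their definitions, and the resulting definitions of the numerals, into $\phi$. ■

**Proof of Theorem 3.1:** Let $L_=$ and $L_A$ be the languages given by Lemma 3.6. The interpretations were described after Definition 3.2. In the second case $h\le_TA$, so $A$ can translate a sentence with numerals into a sentence about $(\mathbb N,<)$ with known parameters. Such sentences are decidable. This proves a) and b).

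For c), take a team $M_1,\dots,M_n$ with $n=2^k$. Say that $M_i$ is *sound from $t$* on $f$ if
$$\varphi_{M_i(f[s])}\subseteq f\quad\text{for all }s\ge t.$$
For $EX$, require also that $M_i(f[s])=M_i(f[t])$ for all $s\ge t$. Let $m(f)$ be the number of machines that are sound from some $t$. This number is arithmetical in $f$. If the team learns $f$, then $1\le m(f)\le n$.

Let $\phi_j$ be the sentence of $[+,\times]$ saying that the $j$th binary digit of $m(f)-1$ is 1. The learner asks the $k$ queries $\rho\to\phi_j^*$, and reads the answers as the binary digits of $v-1$. Thus $v=m(f)$ if $\rho$ holds, and $v=n$ otherwise. In both cases $v\ge m(f)$.

The learner now enumerates *certificates* of two kinds:

1. pairs $(S,t)$ with $S\subseteq\{1,\dots,n\}$ and $|S|=v$, asserting that each $M_i$ with $i\in S$ is sound from $t$;
2. numbers $j$, asserting that $R_j$ is the graph of $f$.

Every false certificate is eventually refuted by finitely much data and computation. If $\rho$ holds, some certificate of the first kind is true. If $\rho$ fails, then $f$ is not wild, so one of the second kind is true. At time $s$ the learner uses the first certificate not yet refuted, and hence it settles on a true one.

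For a certificate $j$, it outputs the program that on input $x$ searches for $y$ with $R_j(x,y)$. For a certificate $(S,t)$, it outputs the program that runs all $M_i(f[s])$ with $i\in S$ in parallel and returns the first value found.

If $(S,t)$ is true, then $S$ contains every sound machine, because $|S|\ge m(f)$. In particular it contains a successful one. So for large $s$ the combined program is total and makes no error. In the $EX$ case it is also eventually constant. Together with (1), this proves c).

For d), ask $\rho$. If the answer is no, use certificates of the second kind. If it is yes, ask $(\varphi_e=\mathcal F)^*$ for $e=0,1,\dots$ until the answer is yes. Alternatively, request a witness $x$ for $\rho\wedge(\varphi_x=\mathcal F)^*$. Output the witness if there is one, and otherwise use certificates of the second kind. ■

## 4 Relationships with Monadic Theories

By Theorem 3.1, a decidable or stable first order theory does not prevent the simulation of teams. We now show that a decidable monadic theory does. The extra symbols need not be computable unless this is stated.

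**Definition 4.1** A language $L$ *codes grids in* $Z\subseteq\mathbb N$ if some $\mathcal F$-free formula $\psi(x,y,X)$ of $L$, with an additional unary predicate $X$, has the following property. For every $d$ there are disjoint $d$-element sets $Y_1,Y_2\subseteq Z$ such that every subset of $Y_1\times Y_2$ has the form
$$\{(a,b)\in Y_1\times Y_2:\psi(a,b,X)\}$$
for some $X\subseteq Z$.

**Theorem 4.2** For every infinite computable $Z$ there is a class $\mathcal C_Z\in[1,2]EX$ of computable subsets of $Z$ with the following property. If $L$ is any first or second order query language and $\mathcal C_Z\in QEX(L)\langle k\rangle$ for some $k\in\mathbb N$, then $L$ codes grids in $Z$.

**Proof:** *Construction of $\mathcal C_Z$.* List $Z$ as $y_0<z_0<y_1<z_1<\cdots$. For a finite $D\subseteq\mathbb N$ and $g:\mathbb N\to\{0,1\}$, put
$$D\oplus g=\{y_n:n\in D\}\cup\{z_n:g(n)=1\}.$$
For a binary string $\tau$, let $D\oplus\tau$ be the corresponding initial segment, of length $y_{|\tau|}$.

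Partition $\mathbb N$ computably into *tracks* $T(D,b)$, one for each finite $D$ and each $b\in\{0,1\}$. Computably give each number a *tag* in $\mathbb N$, so that every tag occurs infinitely often on every track. Say that $g$ *names* $e$ on a track if $g$ has a last 1 there and that position has tag $e$.

Let $\mathcal C_Z$ consist of all $D\oplus g$ such that $g$ names a program for itself on $T(D,0)$ or on $T(D,1)$. For each $b$, one learner can find $D$ in the limit and follow the latest 1 on $T(D,b)$. So $\mathcal C_Z\in[1,2]EX$.

*Fixing the queries.* Suppose $M$ learns $\mathcal C_Z$ with $k$ queries. We may assume $k\ge1$. Put $q=2^k$.

For $w\in\{0,1\}^k$, define a passive machine $N_w$. On input $\sigma$ it runs $M$ for $|\sigma|$ steps, giving the answers in $w$. It stops earlier if $M$ needs more data or more than $k$ answers. It outputs the last conjecture made, or 0 if there is none.

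These simulations determine a partial decision tree with fewer than $q$ query nodes, and the tree can only grow as $\sigma$ is extended. Choose $\sigma=D_0\oplus\tau_0$ to maximize the number of query nodes. We may assume $D_0\subseteq[0,n_0)$, where $n_0=|\tau_0|$. Let $\Phi$ be the set of queries in this tree.

From now on, $D\cap[0,n_0)=D_0$ and $g$ is a computable extension of $\tau_0$. The tree is the same for all such $D\oplus g$. Let $w(D,g)$ be the string of true answers along it, padded with zeros to length $k$. This string is determined by the truth values of the members of $\Phi$. If $D\oplus g\in\mathcal C_Z$, then $N_{w(D,g)}$ learns $D\oplus g$.

*A simultaneous diagonalization.* Fix distinct sets $D_1,\dots,D_m$ of this form. Let $V$ be the finite set of all vectors
$$v(g)=(w(D_1,g),\dots,w(D_m,g)).$$
A *schedule* assigns to each $i\le m$ two numbers with $1\le s_i<t_i\le q+1$. We claim that for every schedule there are $v^1,\dots,v^{q+1}\in V$ with

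$$v_i^{s_i}\ne v_i^{t_i}\qquad\text{for all }i\le m. \tag{3}$$

Give the track $T(D_i,0)$ *level* $s_i$ and the track $T(D_i,1)$ level $t_i$. Other tracks have no level. Call an extension of a string *$t$-safe* if it adds no 1 on a track of level at most $t$. We construct $v^t$ and strings $\tau_t$, each a $(t-1)$-safe extension of $\tau_{t-1}$, keeping the following invariant.

> For each $i$ with $s_i\le t$, the machine $N_{v_i^{s_i}}$ gives the same output on $D_i\oplus\tau$ for all $t$-safe extensions $\tau$ of $\tau_t$. This output is not a program for $D_i\oplus g$ for any $g\supseteq\tau_t$.

The invariant is vacuous for $t=0$. At step $t\ge1$, let
$$V_t=\{v\in V: v_i\ne v_i^{s_i}\text{ whenever }t_i=t\}.$$
By the recursion theorem there is a program $e$ that acts as follows, with the finite set $V_t$ built in.

**Program $\varphi_e$:**

1. Extend $\tau_{t-1}$ in a $(t-1)$-safe way so that the last 1 on each track of level $t$ has tag $e$.
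2. Append a 0. Then treat each $v\in V_t$ in turn. Search for a $t$-safe extension $\tau'$ of the current string $\tau$, and an $i$ with $s_i=t$, such that $N_{v_i}(D_i\oplus\tau')\ne N_{v_i}(D_i\oplus\tau)$. Replace $\tau$ by $\tau'$.
3. Return to step 2.

The values of $\varphi_e$ are the bits of the strings so constructed.

Suppose every search ends. Then $g=\varphi_e$ is total, and $D_i\oplus g\in\mathcal C_Z$ whenever $s_i=t$ or $t_i=t$. Put $v=v(g)$. If $t_i=t$, then $N_{v_i}$ learns $D_i\oplus g$, while $N_{v_i^{s_i}}$ does not, by the invariant for $t-1$. Hence $v\in V_t$. But then step 2 forces infinitely many mind changes of $N_{v_i}$ on $D_i\oplus g$ for some $i$ with $s_i=t$. This is a contradiction.

So the search for some vector in $V_t$ runs forever at some string $\tau$. Let $v^t$ be that vector. For each $i$ with $s_i=t$, the output of $N_{v_i^t}$ on $D_i\oplus\tau'$ is the same for all $t$-safe extensions $\tau'$ of $\tau$. It computes $D_i\oplus g$ for at most one $g$.

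Using a track without a level, choose a $t$-safe extension $\tau_t$ of $\tau$ that is incompatible with these finitely many functions $g$. The invariant now holds for $t$. Since $v^t\in V_t$ at every step, we obtain (3).

*Counting.* Put $p=\binom{q+1}{2}$, so that there are $p^m$ schedules. For a fixed sequence $v^1,\dots,v^{q+1}$ and each $i$, two of the strings $v_i^1,\dots,v_i^{q+1}$ coincide. So this sequence satisfies (3) for at most $(p-1)^m$ schedules. Therefore
$$|V|^{q+1}\ge\left(\frac p{p-1}\right)^m.$$
The vector $v(g)$ is determined by the sets
$$I_\phi(g)=\{i\le m:\phi\text{ is true of }D_i\oplus g\},\qquad\phi\in\Phi.$$
Since $|\Phi|<q$, for some $\phi$ the set $I_\phi(g)$ takes at least $\lambda^m$ values, where
$$\lambda=\left(\frac{p}{p-1}\right)^{1/(q(q+1))}>1.$$

The Sauer–Shelah lemma [Sau72, She72] says that a family of more than $\sum_{j\le d}\binom mj$ subsets of an $m$-element set shatters a set of size $d+1$. That is, the family has every possible trace on that set. Choose $0<\varepsilon<1/2$ with binary entropy below $\log_2\lambda$. Then $\sum_{j\le\varepsilon m}\binom mj<\lambda^m$, so the sets $I_\phi(g)$ shatter more than $\varepsilon m$ indices. Here $\varepsilon$ depends only on $k$.

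Apply this to the $m=n^2$ sets
$$D_0\cup\{a,b\},\qquad n_0\le a<n_0+n\le b<n_0+2n.$$
The shattered indices form a bipartite graph with $n$ vertices on each side and more than $\varepsilon n^2$ edges. By the Kővári–Sós–Turán theorem [KST54], such a graph contains $K_{d,d}$ once $n$ is large in terms of $d$ and $\varepsilon$. Since $\Phi$ is finite, a single $\phi$ serves for arbitrarily large $d$.

Let $\psi(x,y,X)$ say that $\phi$ is true of the characteristic function of $X\cup\{x,y\}$. Take the points $y_a$ and $y_b$ on the two sides of $K_{d,d}$ as $Y_1$ and $Y_2$. The sets $X=D_0\oplus g$ show that $\psi$ codes grids in $Z$. ■

A theory is *monadically NIP* if no expansion of any of its models by unary predicates has the independence property [BL21].

**Corollary 4.3** In each of the following cases, $\mathcal C_{\mathbb N}\in[1,2]EX-QEX(L)\langle k\rangle$ for every $k\in\mathbb N$.

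- a) $\mathcal A_L$ has a decidable monadic second order theory. This includes every second order $L$ with $\mathrm{Th}(L)$ decidable.
- b) $L=[Succ,<,P_1,P_2,\dots]^2$, with arbitrary unary predicates $P_i$.
- c) $L=[u,P_1,P_2,\dots]^2$, with one arbitrary unary function $u$ and arbitrary unary predicates $P_i$.
- d) $L$ is first order and $\mathrm{Th}(L)$ is monadically NIP.

**Proof:** Otherwise some $\psi$ codes grids. For a first order sentence $\alpha$ about bipartite graphs, let $\alpha'$ be the following monadic sentence. It says that for all values of the numerals in $\psi$, all $X$, and all disjoint $Y_1,Y_2$, the graph defined by $\psi$ between $Y_1$ and $Y_2$ satisfies $\alpha$.

If $\alpha$ holds in all bipartite graphs, then $\alpha'$ is valid. If $\alpha$ fails in a finite bipartite graph, then $\alpha'$ fails in $\mathcal A_L$. No computable set separates these two kinds of $\alpha$, because the theory of finite bipartite graphs is hereditarily undecidable (see [Nie96]). So the reduct of $\mathcal A_L$ to the symbols of $\psi$ belongs to no class of structures with a decidable monadic theory.

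This contradicts a). It contradicts b) because the monadic theory of $(\mathbb N,Succ,<)$ is decidable [Büc62]. It contradicts c) because the monadic theory of all countable structures with one unary function is decidable [Rab69]. In both cases the predicates $P_i$ are treated as universally quantified set variables.

For d), compactness gives an elementary extension of $\mathcal A_L$ with a single predicate $X$ for which $\psi$ has the independence property. ■

**Corollary 4.4** For a finite signature of relation and function symbols of positive arity, the following are equivalent.

- a) Some first order language $L$ in this signature has $[1,2]EX\subseteq QEX(L)\langle k\rangle$ for some $k\in\mathbb N$.
- b) Some reasonable first order language $L$ in this signature has $\mathrm{Th}(L)$ decidable and $QEX(L)\langle k\rangle=[1,2^k]EX$ for all $k\in\mathbb N$.
- c) The signature contains two unary function symbols or a symbol of arity at least two.

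**Proof:** Clearly b) implies a), and a) implies c) by Corollary 4.3 c). To derive b) from c), it suffices to replace $\mathsf l,\mathsf r$ in $L_=$ by one interdefinable computable binary symbol. Further arguments can be ignored, and further symbols can be empty relations or projections.

For a function symbol, let $x\circ y$ be $\mathsf l(x)$ if $x=y$ and $\mathsf r(x)$ otherwise. For a relation symbol, let $R(x,y)$ mean $y=\mathsf l(x)\vee x=\mathsf r(y)$. Then $R(x,x)$ defines the vertices, which both functions fix. For any other $x$, the element $\mathsf l(x)$ is its only out-neighbour and $\mathsf r(x)$ is its only in-neighbour. ■

**Corollary 4.5** Let $L$ be first order, with $\mathcal A_L$ isomorphic to $\mathcal M(\Gamma_=)$ or $\mathcal M(\Gamma_<)$. If $\mathrm{Th}^+(L)$ is decidable, then $[1,2]EX\not\subseteq QEX(L)\langle k\rangle$ for every $k\in\mathbb N$. In particular, $\mathrm{Th}^+(L_=)$ and $\mathrm{Th}^+(L_A)$ are undecidable.

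**Proof:** The copy $Z$ of $J$ in $\mathcal A_L$ is definable, hence computable. Suppose $\mathcal C_Z\in QEX(L)\langle k\rangle$. Then $L$ codes grids in $Z$. The interpretation in $(\mathbb N,<)$ identifies $J$ with $\mathbb N$, so $[<]$ codes grids in $\mathbb N$. The proof of Corollary 4.3 b) excludes this. ■

## 5 Open problems

Two questions remain.

- *Decidability with numerals.* Is there a first order $L$ with $\mathrm{Th}^+(L)$ decidable and $[1,2]EX\subseteq QEX(L)\langle k\rangle$ for some $k\in\mathbb N$? We have not settled this. Theorem 3.1 gives examples below every nonzero c.e. degree, and Corollary 4.3 rules out the second order analogue.
- *A converse to Theorem 4.2.* Which structures that code grids have a numbering in which a fixed number of queries simulates all teams of two? By Theorem 3.1 and Corollary 4.5, two computable numberings of the same structure can behave differently.
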